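# Convergence and Near-Optimality of ADMM for Framelet Graph Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DoT layer of Zhou, Li, Zheng, Wang and Gao denoises the features and the structure of a graph by a five-block ADMM with a bilinear constraint. Its convergence theorem assumes bounded feature iterates and omits stationarity in the features. This paper removes both limitations by changing only the penalty rule. From any feasible start, with large and slowly growing penalties, all iterates are bounded, and the whole primal sequence converges at a polynomial rate to a full KKT point. Suppose further that the start is obtained from convex problems and that the degrees and denoised features are bounded. Then the limit is globally optimal up to a factor $1+O(N^{-2/(d-1)})$, for $N$ nodes and feature dimension $d\ge3$. In contrast, the geometric penalty growth used in the original proof can produce a non-KKT limit, and exact minimization is NP-hard.

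## 1 Introduction

Graphs built from measurements carry errors in their node attributes and in their edges. Zhou et al. [1] treat both with one objective, called DoT. It asks for sparse framelet coefficients and for a sparse expression of each node through the other nodes. The objective is minimized by the alternating direction method of multipliers (ADMM), and each iteration serves as a network layer. The behavior of a deep stack of such layers is therefore a question about ADMM.

The main theorem of [1], Theorem 3, assumes that the feature iterates $U^t$ are bounded. It asserts that all iterates are bounded, that an accumulation point satisfies a list of Karush–Kuhn–Tucker (KKT) conditions, and that the primal sequences are Cauchy. The list does not contain stationarity with respect to $U$, which is the only condition involving the observed signal. Moreover, the algorithm caps its penalties, whereas the proof lets them grow geometrically to infinity. We will see that the assertions can fail in that regime. This raises a first question: ***Can the DoT updates reach a full KKT point with no assumption on the iterates?***

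The objective is nonconvex, so a KKT point need not be a good solution. This raises a second question: ***How close to the global optimum can the limit be guaranteed to lie?***

Theorem 1 answers the first question. It uses no proximal term, smoothing, multiplier clipping or error bound, and it allows any fixed ratios between the four penalties. The main obstacle is that a sweep acts, on average, as a subgradient step with a *nonsymmetric* preconditioner. We show that the numerical range of this preconditioner lies in a sector of half-angle $\pi/6$. A memory kernel of order one half then yields a quantitative descent inequality. Theorem 2 answers the second question with an explicit bound, which improves as the graph grows.

Section 2 reviews earlier work, and Section 3 recalls the model. Section 4 states the convergence theorem, and Section 5 treats global optimality. Section 6 concludes. The longer proofs are in the appendices.

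## 2 Related Work

### 2.1 ADMM for Nonconvex Problems

The standard theory controls the multipliers through a smooth last block whose range covers the constraints [2]. The extensions to multiaffine and nonlinear constraints keep a requirement of this kind [3]–[5]. In DoT, the block that absorbs the bilinear constraint is nonsmooth and is not updated last.

Yuan [6] allows a nonsmooth last block by combining increasing penalties with smoothing and linearization, for linear constraints. Lin, Yang, Chen and Ma [7] prove convergence with a fixed penalty and no smooth block. They treat two linearly coupled blocks under a subtransversality condition, and in that setting they obtain stronger rates than ours. None of these results covers DoT. The role of the condition $\sum_t1/\mu^t=\infty$ on the penalties was identified for convex robust PCA in [8].

### 2.2 Subgradient Dynamics and Convex Geometry

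We view the iteration as a perturbed subgradient flow, as in [9], [10]. For the stability of first-order methods on coercive tame functions, see [11]. Time windows were combined with the Łojasiewicz inequality in [12]. Recent whole-sequence results concern subgradient sequences [13] and approximate descent on weakly convex functions [14]. Our final summation argument is of the same type as these. The new work lies in deriving approximate descent for ADMM. The kernel used for this is a Zames–Falb multiplier [15], a tool used for optimization algorithms in [16].

The link between affine self-expression and convex hulls appears in [17]. Our packing estimate uses Dudley's device of moving points to a surrounding sphere [18].

## 3 The Denoising Model

Let the graph have $N\ge2$ nodes, degrees $d_i\ge1$ and degree matrix $D$. Let $X\in\mathbb R^{N\times d}$ be the noisy signal and $\mathcal W=(\mathcal W_{k,l})$ the framelet transform. We only need $\mathcal W$ to be injective, which holds for a tight frame.

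We write $\|\cdot\|$ for the Euclidean or Frobenius norm and the induced operator norm, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The $i$th row of $U$ is $U_i$, and $\operatorname{off}(Z)$ is $Z$ with its diagonal set to zero. For $\lambda_1,\lambda_2>0$ and $\nu_{k,l}\ge0$, put
$$
q(U)=\frac{\lambda_2}2\sum_id_i\|U_i-X_i\|^2,\quad
\varphi(Q)=\sum_{k,l,i}\nu_{k,l}d_i\|(Q_{k,l})_i\|_1,\quad
g(E)=\lambda_1\sum_id_i\|E_i\|.
$$
The DoT problem is
$$
\min_{x=(U,Y)\in\mathcal A}F(x):=q(U)+\varphi(\mathcal WU)+\|Y\|_1+g((I-Y)U),\tag{1}
$$
where $\mathcal A=\{(U,Y):Y\mathbf 1=\mathbf 1,\ \operatorname{diag}Y=0\}$.

The splitting of [1] has primal variables $\Theta=(U,Z,E,Y,Q)$ and residuals
$$
R_1=(I-Y)U-E,\quad R_2=Q-\mathcal WU,\quad R_3=Y\mathbf 1-\mathbf 1,\quad R_4=Y-\operatorname{off}(Z).
$$
Its augmented Lagrangian is
$$
\mathcal L=q(U)+\varphi(Q)+\|Z\|_1+g(E)+\sum_{i=1}^4\Big(\langle\Lambda_i,R_i\rangle+\frac{\mu_i}2\|R_i\|^2\Big).
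$$
We call $\Theta$ a *KKT point* if all residuals vanish and some $\Lambda=(\Lambda_1,\dots,\Lambda_4)$ satisfies
$$
\begin{gathered}
\Lambda_1\in\partial g(E),\qquad-\Lambda_2\in\partial\varphi(Q),\qquad\operatorname{off}(\Lambda_4)\in\partial\|Z\|_1,\\
-\Lambda_1U^\top+\Lambda_3\mathbf 1^\top+\Lambda_4=0,\\
\nabla q(U)+(I-Y)^\top\Lambda_1-\mathcal W^\top\Lambda_2=0.
\end{gathered}\tag{2}
$$
The last equation is the one missing from [1, Theorem 3].

## 4 The Denoising Layer and Its Convergence

### 4.1 ADMM Update Scheme

Iteration $t$ minimizes $\mathcal L$ exactly in $U,Z,E,Y,Q$, in this order, using the latest values of the other blocks. It then sets
$$\Lambda_i^{t+1}=\Lambda_i^t+\mu_i^tR_i^{t+1}.$$
The penalties are $\mu_i^t=c_i\beta_t$, with arbitrary fixed $c_1,\dots,c_4>0$.

A *feasible start* is any $x^0\in\mathcal A$, completed by $Z^0=Y^0$, $E^0=(I-Y^0)U^0$, $Q^0=\mathcal WU^0$ and $\Lambda^0=0$. An example is $U^0=X$ with $Y^0$ the row-normalized adjacency matrix of a loopless graph. We write $x^t=(U^t,Y^t)$.

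**Remark 1.** The printed $E$-update in [1] refers to $Y^{t+1}$, which is not yet available at that step, and its threshold omits the weight $\lambda_1d_i$. We use the exact block minimizer in the listed order.

### 4.2 Convergence of the Main Algorithm

**Theorem 1.** *Fix the data, the ratios $c_i$, a feasible start and $\varepsilon\in(0,1]$. There are constants $\bar\beta$, $C$ and $\bar\rho>1$ such that every schedule with*
$$\beta_0\ge\bar\beta,\qquad 1\le\beta_{t+1}/\beta_t\le\bar\rho$$
*has the following properties.*

1) *For all $t$, we have $\|(\Theta^t,\Lambda^t)\|\le C$, $F(x^t)\le F(x^0)+\varepsilon$, and*
$$\|R^{t+1}\|+\|\Theta^{t+1}-\Theta^t\|\le C/\beta_t.$$

2) *If $\beta_t\to\infty$ and $\sum_t1/\beta_t=\infty$, then $F(x^t)$ converges, and every accumulation point of $\Theta^t$ is a KKT point.*

3) *If in addition $\liminf_t\beta_t/t^a>0$ for some $a>12/13$, then $\Theta^t$ converges to a KKT point $\Theta_*$. Every accumulation point of the bounded averages*
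$$\bar\Lambda^j=\frac{\sum_{t<j}\Lambda^{t+1}/\beta_t}{\sum_{t<j}1/\beta_t}$$
*satisfies (2) at $\Theta_*$. If $\beta_t\asymp t^a$ with $12/13<a<1$, then $\|\Theta^t-\Theta_*\|=O(t^{-p})$ for some $p>0$.*

4) *If $\sum_t1/\beta_t<\infty$, then $\Theta^t$ converges to a feasible point $\Theta_*$, and $\|\Theta^t-\Theta_*\|\le C\sum_{s\ge t}1/\beta_s$.*

5) *If $\beta_t\uparrow\beta_\infty<\infty$, then infinitely many $x^t$ lie within $C\beta_\infty^{-1/4}$ of a point $y\in\mathcal A$ with $\operatorname{dist}(0,\partial F(y))\le C\beta_\infty^{-1/12}$. Here $\partial F$ is the subdifferential of $F$ restricted to $\mathcal A$.*

The proof is in Appendices A–C.

**Remark 2.** The thresholds need not be known. Take $\beta_t=(t+\ell)^a$ with $12/13<a\le1$ and $\ell\ge1$. Whenever $F(x^t)>F(x^0)+\varepsilon$ or $\|\Lambda^t\|>\ell$, double $\ell$ and restart from the feasible start. By claim 1 this happens finitely often. The last run satisfies claims 2 and 3, as shown at the end of Appendix C.

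### 4.3 Geometric Penalty Growth

For $\beta_t=\beta_0\rho^t$ with $\beta_0\ge\bar\beta$ and $1<\rho\le\bar\rho$, claims 1 and 4 give boundedness and convergence at rate $\rho^{-t}$, without the hypothesis of [1]. The KKT assertion, however, cannot be kept, and some restriction on $\rho$ is needed.

**Proposition 1.** *Let $\beta_t=\beta_0\rho^t$.*

1) *There is an instance on which, for each $\rho\in(1,\bar\rho]$ and all large $\beta_0$, the iterates are bounded but their primal limit violates the conditions listed in [1, Theorem 3], for every choice of multipliers.*

2) *There is an instance on which, for $\rho=2$ and all large $\beta_0$, we have $U^t\equiv0$ while $\Lambda^t$ is unbounded.*

*Proof.* 1) The listed conditions give $\Lambda_1\in\partial g(E_*)$ and $\Lambda_4\in\partial\|Y_*\|_1$ such that each row of $\Lambda_4-\Lambda_1U_*^\top$ is constant. By convexity, $Y_*$ then minimizes $F(U_*,\cdot)$ over feasible $Y$.

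Take a triangle with $\lambda_1=1/2$, $U^0=X=(0,0,1)^\top$ and $Y^0=(\mathbf 1\mathbf 1^\top-I)/2$. Let $Y'$ be $Y^0$ with its first row replaced by $(0,1,0)$. Then $F(U^0,Y')=F(x^0)-1/2$, so $F(U,Y')<F(U,Y)$ for all $(U,Y)$ near $x^0$. By claim 4 of Theorem 1, the limit lies within $C\rho/(\beta_0(\rho-1))$ of $x^0$. For large $\beta_0$ it therefore violates the conditions.

2) Take a single edge, $U^0=X=0$ and $c_i=1$. Then $U,E,Q,\Lambda_1,\Lambda_2$ remain zero. Put $e_t=(\Lambda_4^t)_{11}-1$, with $e_{-1}=e_0=-1$.

The $Y$-step gives $(\Lambda_4^t)_{11}=(\Lambda_4^t)_{12}=-(\Lambda_3^t)_1$. The multiplier updates then show that the first row of $Y^t$ is $(a_t,1-2a_t)$, where $a_0=0$ and $\beta_ta_{t+1}=e_{t+1}-e_t$. As long as $1-2a_t+e_t/\beta_t$ is positive, it equals $Z^{t+1}_{12}$, and the $Z$-step gives $e_{t+1}=-2\beta_t(a_{t+1}-a_t)$. Hence
$$3e_{t+1}=6e_t-4e_{t-1}.$$
Both characteristic roots have modulus $2/\sqrt3$. Thus $1-2a_t+e_t/\beta_t=1+O(3^{-t/2}/\beta_0)$ stays positive for large $\beta_0$. The recurrence holds for all $t$, and $e_t$ is unbounded. ∎

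## 5 Global Optimality of the Limit

### 5.1 A Convex Warm Start

Let $f(U)=q(U)+\varphi(\mathcal WU)$. This is the strongly convex objective of the node-denoising ablation in [1]. Let $U^0$ be an exact or approximate minimizer of $f$. For each $i$, project $U^0_i$ onto $\operatorname{conv}\{U_j^0:j\ne i\}$, and take convex weights of the projection as row $i$ of $Y^0$. This defines a feasible start.

**Theorem 2.** *Suppose that the rows of $U^0$ lie in a ball of radius $r$. Put $\bar d=\max\{d,3\}$, $d_{\max}=\max_id_i$, and*
$$\eta=f(U^0)-\min f+8\lambda_1d_{\max}\,r\,N\,(2/N)^{2/(\bar d-1)}+\varepsilon.$$
*From the warm start, the limit $x_*=(U_*,Y_*)$ in claim 3 of Theorem 1, or in Remark 2, satisfies $F(x_*)\le\min_{\mathcal A}F+\eta$. For every global minimizer $(U^{\rm opt},Y^{\rm opt})$,*
$$\|D^{1/2}(U_*-U^{\rm opt})\|^2\le8\eta/\lambda_2.$$
*In particular, if $U^0$ minimizes $f$, then*
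$$F(x_*)\le\Big(1+8\lambda_1d_{\max}\,r\,(2/N)^{2/(\bar d-1)}\Big)\min_{\mathcal A}F+\varepsilon.$$

*Proof.* Let $h_i$ be the distance from $U_i^0$ to the convex hull of the other rows. We first bound $\sum_ih_i$. Assume $r>0$, regard the rows as points of $\mathbb R^{\bar d}$, and put the center of the ball at the origin.

If $h_i>0$, there is a unit vector $n_i$ with $\langle n_i,U_i^0-U_j^0\rangle\ge h_i$ for all $j\ne i$. Choose $s_i\ge r$ so that $z_i=U_i^0+s_in_i$ has norm $2r$. For two such indices,
$$
\langle z_i-z_j,U_i^0-U_j^0\rangle\ge\|U_i^0-U_j^0\|^2+r(h_i+h_j)\ge2\|U_i^0-U_j^0\|\sqrt{r(h_i+h_j)}.
$$
Hence $\|z_i-z_j\|\ge\sqrt{2rh_i}+\sqrt{2rh_j}$, and the open caps of Euclidean radius $\sqrt{2rh_i}$ around the $z_i$ are disjoint.

A cap of Euclidean radius $s\le2$ on the unit sphere of $\mathbb R^{\bar d}$ has normalized measure at least $\frac12(s/2)^{\bar d-1}$ [19, Lemma 2.3]. Therefore $\sum_i(h_i/(8r))^{(\bar d-1)/2}\le2$, and Jensen's inequality gives
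$$\sum_ih_i\le8rN(2/N)^{2/(\bar d-1)}.\tag{3}$$

Now $F(x^0)=f(U^0)+N+\lambda_1\sum_id_ih_i$ and $F(x_*)\le F(x^0)+\varepsilon$. So $F(x_*)\le\min f+N+\eta$. On the other hand, each row of a feasible $Y$ sums to one, so $F(U,Y)\ge f(U)+N\ge N$ on $\mathcal A$. This proves both bounds on $F(x_*)$.

It also shows that $f(U_*)$ and $f(U^{\rm opt})$ are at most $\min f+\eta$. By strong convexity, both points lie within $\sqrt{2\eta/\lambda_2}$ of the minimizer of $f$ in the norm $\|D^{1/2}\cdot\|$. ∎

**Remark 3.** The exponent in (3) is sharp for $d\ge3$. A sphere of radius $r$ contains $N$ points at mutual distance at least $s\asymp rN^{-1/(d-1)}$, and these have $h_i\ge s^2/(2r)$. The guarantee is asymptotic in $N$ and improves slowly when $d$ is large.

### 5.2 Exact Minimization

**Proposition 2.** *When $d$ is part of the input, it is NP-hard to compute $\min_{\mathcal A}F$ to inverse-polynomial additive accuracy. This holds even if $\nu=0$ and the graph is a cycle.*

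The proof is in Appendix D.

## 6 Conclusion

With a feasible start and slowly growing penalties, the DoT updates converge to a full KKT point without any assumption on the iterates. A convex warm start makes this point nearly globally optimal on large graphs. We do not claim that the exponent $12/13$ is sharp. We leave open whether the multipliers converge without averaging, and whether capped penalties give exact stationarity.

## Appendix A: The Update Scheme in Detail

Write $\alpha_t=1/\beta_t$, $\rho_t=\beta_t/\beta_{t-1}$, $L_t=I-Y^t$ and $\Delta u^t=u^{t+1}-u^t$. Set $\beta_{-1}=\beta_0$ and $\Lambda^{-1}=0$, so that $c_i\beta_tR_i^t=\rho_t\Delta\Lambda_i^{t-1}$ for all $t\ge0$. We always take $\bar\beta\ge4$ and $\bar\rho\le2$. Positive constants $c,C$ may change from line to line. They are independent of the schedule, except in Steps 2 and 3 of Appendix C.

### A.1 Optimality Conditions

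The $E$-, $Z$- and $Q$-steps give $\operatorname{diag}Z^{t+1}=0$ and
$$
\begin{aligned}
P^t&:=\Lambda_1^{t+1}+c_1\beta_t\Delta Y^tU^{t+1}\in\partial g(E^{t+1}),\\
S^t&:=\operatorname{off}(\Lambda_4^{t+1}-c_4\beta_t\Delta Y^t)\in\partial\|Z^{t+1}\|_1,\\
T^t&:=-\Lambda_2^{t+1}\in\partial\varphi(Q^{t+1}).
\end{aligned}\tag{4}
$$
The three functions are globally Lipschitz, so $P^t,S^t,T^t$ are bounded in terms of the data. The $Y$-step gives
$$-\Lambda_1^{t+1}(U^{t+1})^\top+\Lambda_3^{t+1}\mathbf 1^\top+\Lambda_4^{t+1}=0.\tag{5}$$
With $A_t=c_1L_t^\top L_t+c_2\mathcal W^\top\mathcal W\succeq cI$, the $U$-step gives
$$
(\lambda_2D+\beta_tA_t)\Delta U^t=-\nabla q(U^t)-L_t^\top(\Lambda_1^t+\rho_t\Delta\Lambda_1^{t-1})+\mathcal W^\top(\Lambda_2^t+\rho_t\Delta\Lambda_2^{t-1}).\tag{6}
$$
Since $\Lambda_i^t+\rho_t\Delta\Lambda_i^{t-1}=\Lambda_i^{t+1}-c_i\beta_t\Delta R_i^t$, this is equivalent to
$$
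A_t\Delta U^t+\alpha_t\big(\nabla q(U^{t+1})+L_t^\top\Lambda_1^{t+1}-\mathcal W^\top\Lambda_2^{t+1}\big)=c_1L_t^\top\Delta R_1^t-c_2\mathcal W^\top\Delta R_2^t.\tag{7}
$$

### A.2 Bounding the Multipliers

No subdifferential controls $\Lambda_3$ or $\operatorname{diag}\Lambda_4$, so we derive a recursion for them. Define
$$
\mathcal CV=(\sqrt{c_3}\,V\mathbf 1,\sqrt{c_4}\operatorname{diag}V),\qquad
\omega^t=(\Lambda_3^t/\sqrt{c_3},\operatorname{diag}\Lambda_4^t/\sqrt{c_4}).
$$
The map $\mathcal C$ is onto because $N\ge2$. The multiplier update reads $\Delta\omega^t=\beta_t\mathcal C(Y^{t+1}-Y^0)$. Hence
$$\omega^{t+1}=\hat\omega^t+\beta_t\mathcal C\Delta Y^t,\qquad\hat\omega^t:=\omega^t+\rho_t\Delta\omega^{t-1}.$$
Put $H_tV=c_1VU^{t+1}(U^{t+1})^\top+c_4\operatorname{off}(V)$ and $\Xi^t=P^t(U^{t+1})^\top-S^t$. Substituting (4) into (5) gives
$$\beta_tH_t\Delta Y^t+\mathcal C^\top\omega^{t+1}=\Xi^t.\tag{8}$$
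With $J_t=H_t+\mathcal C^\top\mathcal C\succeq c_4I$ and $K_t=\mathcal CJ_t^{-1}\mathcal C^\top$, we obtain
$$
\beta_t\Delta Y^t=J_t^{-1}(\Xi^t-\mathcal C^\top\hat\omega^t),\qquad
\omega^{t+1}=(I-K_t)\hat\omega^t+\mathcal CJ_t^{-1}\Xi^t.\tag{9}
$$

**Lemma 1.** *For every $B$ there are $\bar\beta$, $\bar\rho>1$ and $C$ such that the following holds whenever $\beta_0\ge\bar\beta$ and all $\rho_s\in[1,\bar\rho]$. If $\|x^s\|\le B$ for all $s\le t$, then*
$$\|\Lambda^{s+1}\|\le C,\qquad\|R^s\|+\|R^{s+1}\|+\|\Delta\Theta^s\|\le C\alpha_s\qquad(s\le t).$$

*Proof.* We use the standard argument for slowly varying systems [20]. The matrix $K_s=K(U^{s+1})$ depends continuously on $U^{s+1}$. For $\|U\|\le B+1$, the matrix $K(U)$ is symmetric with spectrum in some $[\kappa_0,1]$, where $\kappa_0>0$. By (9), the pair $(\omega^s,\omega^{s-1})$ obeys a linear recursion with bounded input and matrix $\mathcal T(K_s,\rho_s)$, where
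$$\mathcal T(K,\rho)=\begin{pmatrix}(1+\rho)(I-K)&-\rho(I-K)\\I&0\end{pmatrix}.$$

The eigenvalues of $\mathcal T(K,1)$ solve $z^2-2(1-\kappa)z+(1-\kappa)=0$, with $\kappa$ an eigenvalue of $K$. They have modulus $\sqrt{1-\kappa}\le\sqrt{1-\kappa_0}$. Cauchy's formula and compactness give an integer $j$ with $\|\mathcal T(K(U),1)^j\|\le1/4$ for all $\|U\|\le B+1$.

By uniform continuity, there is $\sigma\in(0,1]$ such that every product of $j$ consecutive matrices has norm at most $1/2$, provided $\|\Delta U^s\|\le\sigma$ and $\rho_s\le\bar\rho:=1+\sigma$ along it. Thus, if $\|\Delta U^s\|\le\sigma$ for all $s\le t'$, where $t'\le t$, then $\omega^{s+1}$ is uniformly bounded for $s\le t'$. Equation (9) then bounds $\beta_s\Delta Y^s$, and (4) gives $\|\Lambda^{s+1}\|\le C_1$. The constant $C_1$ does not depend on $\beta_0$.

Conversely, if $\|\Lambda^s\|,\|\Lambda^{s-1}\|\le C_1$, then (6) gives $\|\Delta U^s\|\le C_2\alpha_s$. Taking $\bar\beta\ge C_2/\sigma$ closes an induction on $t'$. The remaining bounds follow from $c_iR_i^{s+1}=\alpha_s\Delta\Lambda_i^s$, from $\alpha_{s-1}\le2\alpha_s$, and from the definition of the residuals. ∎

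## Appendix B: Descent over Time Windows

### B.1 Properties of the Objective

Let $\mathcal V=\mathbb R^{N\times d}\times\ker\mathcal C$ be the direction space of $\mathcal A$, and let $\Pi$ be the orthogonal projection onto it. The function $F$ is coercive and semialgebraic. It is a finite convex function composed with a polynomial map, so it is locally Lipschitz. The chain rule [21, Theorem 10.6] shows that, on $\mathcal A$,
$$
\partial F(U,Y)=\big\{\Pi\big(\nabla q(U)+\mathcal W^\top T+(I-Y)^\top P,\ S-PU^\top\big)\big\},
$$
where $T\in\partial\varphi(\mathcal WU)$, $P\in\partial g((I-Y)U)$ and $S\in\partial\|Y\|_1$. This map has closed graph, and $0\in\partial F(x)$ is equivalent to (2) at the feasible $\Theta$ determined by $x$.

We use two facts about such functions. First, $F$ has finitely many critical values on $\mathcal A$ [22]. Second, the Łojasiewicz inequality [23, Theorem 3.1] and compactness of the level sets give, for each value $F_*$, constants $C$ and $\theta\in(0,1)$ such that
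$$|F(y)-F_*|^\theta\le C\operatorname{dist}(0,\partial F(y))\tag{10}$$
whenever $y\in\mathcal A$ and $|F(y)-F_*|$ is small enough. The exponent $\theta$ may be increased.

### B.2 A Descent Lemma for Nonsymmetric Operators

**Lemma 2.** *Let $M$ be a linear map on $\mathcal V$ with $\|M\|\le C_0$. Suppose that, for some $m>0$ and all nonzero $z$ in the complexification of $\mathcal V$,*
$$\operatorname{Re}z^*Mz\ge m\|z\|^2,\qquad|\arg z^*Mz|\le\pi/6.$$
*Let $\xi:[0,1]\to\mathcal V$ and $\psi:[0,1]\to\mathbb R$ be $C_0$-Lipschitz, and let $\delta\in(0,1]$. Assume that, for almost every $s$ and all $r\in[0,s]$,*
$$\psi(s)-\psi(r)+\langle M\xi'(s),\xi(s)-\xi(r)\rangle\le C_0\delta.\tag{11}$$
*Then*
$$\psi(1)-\psi(0)\le-\frac m8\|\xi(1)-\xi(0)\|^2+C\delta^{1/3},$$
*where $C$ depends only on $C_0$ and $m$.*

*Proof.* Extend $\xi$ and $\psi$ continuously by constants outside $[0,1]$. Let $h=\delta^{1/3}$, and put
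$$G(u)=(\pi hu)^{-1/2}e^{-u/h}\quad(u>0),\qquad G(u)=0\quad(u\le0).$$
This is a probability density with mean $h/2$ and Fourier transform $\hat G(\zeta)=(1+ih\zeta)^{-1/2}$. In particular, $|\hat G|\le1$ and $|\arg\hat G|\le\pi/4$. The function $k=-G'$ is positive on $(0,\infty)$, and
$$\int uk\,du=1,\qquad\int u^2k\,du=h,\qquad\int\min(u,\delta)\,k\,du=\int_0^\delta G\le2\delta^{1/3}.$$

For $r=s-u$ with $u>0$, the left side of (11) is at most $C\min(u,\delta)$, by the hypothesis and the Lipschitz bounds. Multiply it by $k(u)$ and integrate over $u>0$ and $s\in[0,1]$. Both $\psi(s)-\psi(r)$ and the inner product are $O(u)$, so Fubini's theorem applies. We have
$$\int_0^1(\psi(s)-\psi(s-u))\,ds=\int_{1-u}^1\psi-u\psi(0)\ge u(\psi(1)-\psi(0))-\tfrac12C_0u^2$$
and $\int k(u)(\xi(s)-\xi(s-u))\,du=(G*\xi')(s)$. Consequently,
$$\psi(1)-\psi(0)+\int_{\mathbb R}\langle M\xi',G*\xi'\rangle\,ds\le C\delta^{1/3}.$$

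Let $z(\zeta)$ be the Fourier transform of $\xi'$. Since $\cos(\pi/4+\pi/6)>1/4$, Plancherel's theorem gives
$$
\int_{\mathbb R}\langle M\xi',G*\xi'\rangle
=\frac1{2\pi}\int\operatorname{Re}\big(\overline{\hat G}\,z^*Mz\big)
\ge\frac m{8\pi}\int|\hat G|^2\|z\|^2
\ge\frac m4\Big\|\int_0^1G*\xi'\Big\|^2.
$$
Finally, $\int_0^1G*\xi'=\int G(u)(\xi(1-u)-\xi(0))\,du$ differs from $\xi(1)-\xi(0)$ by at most $C_0h/2$. ∎

### B.3 Application to ADMM

Put $t_0=0$, and let $t_{n+1}$ be the first index with
$$\tau_n:=\sum_{t_n\le t<t_{n+1}}\alpha_t\ge\sqrt{\alpha_{t_n}}.$$
We call this a *complete window*. It satisfies $\alpha_{t_n}\le\tau_n^2\le4\alpha_{t_n}$. If no such index exists, all remaining indices form one last window, of total length at most $\sqrt{\alpha_{t_n}}$. This can happen only if $\sum_t\alpha_t<\infty$.

Let $\bar x^t$ be the projection of $x^t$ onto $\mathcal A$, and write
$$y_n=\bar x^{t_n},\qquad F_n=F(y_n),\qquad w_n=\|y_{n+1}-y_n\|/\tau_n.$$

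**Lemma 3.** *Suppose that $\|x^t\|\le B$ and the bounds of Lemma 1 hold throughout a complete window. Then*
$$F_{n+1}\le F_n-c\tau_nw_n^2+C\tau_n^{4/3}.\tag{12}$$
*Moreover, there is $\hat y_n\in\mathcal A$ with*
$$\|\hat y_n-y_n\|\le C\sqrt{\tau_n},\qquad\operatorname{dist}(0,\partial F(\hat y_n))\le C(w_n+\sqrt{\tau_n}).\tag{13}$$

*Proof.* Write $\tau=\tau_n$. The residual bound gives $\|x^t-\bar x^t\|=O(\alpha_t)$. Define the bounded vectors
$$v_U^t=\nabla q(U^{t+1})+\mathcal W^\top T^t+L_t^\top P^t,\qquad v^t=\Pi(v_U^t,-\Xi^t).$$

*(i) Approximate subgradients.* The points $E^{t+1},Q^{t+1},Z^{t+1}$ lie within $O(\alpha_t)$ of $L_tU^{t+1},\mathcal WU^{t+1},Y^t$, respectively. Add the subgradient inequalities from (4) and the gradient inequality for $q$, and use
$$(I-Y)U-L_tU^{t+1}=L_t(U-U^{t+1})-(Y-Y^t)U^{t+1}-(Y-Y^t)(U-U^{t+1}).$$
Moving the base point from $(U^{t+1},Y^t)$ to $\bar x^t$, a distance $O(\alpha_t)$, gives
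$$F(y)\ge F(\bar x^t)+\langle v^t,y-\bar x^t\rangle-C\|y-\bar x^t\|^2-C\alpha_t\qquad(y\in\mathcal A).\tag{14}$$

*(ii) The preconditioner.* By (4), (7) and (8),
$$
\begin{aligned}
A_t\Delta U^t-c_1L_t^\top\Delta Y^tU^{t+1}+\alpha_tv_U^t&=c_1L_t^\top\Delta R_1^t-c_2\mathcal W^\top\Delta R_2^t,\\
c_4\Delta Y^t+c_1\Delta Y^tU^{t+1}(U^{t+1})^\top-\alpha_t\Xi^t&\in\operatorname{range}\mathcal C^\top.
\end{aligned}
$$
The second line uses that diagonal matrices lie in the range of $\mathcal C^\top$.

In the coefficients of the increments, replace $L_t$ and $U^{t+1}$ by $L=L_{t_n}$ and $U=U^{t_n}$. Each line changes by $O(\tau\alpha_t)$. After summation in $t$, the residual terms telescope to $O(\alpha_{t_n})=O(\tau^2)$. Applying $\Pi$ gives
$$M(\bar x^j-y_n)+\sum_{t_n\le t<j}\alpha_tv^t=O(\tau^2)\qquad(t_n\le j\le t_{n+1}),\tag{15}$$
where $M:\mathcal V\to\mathcal V$ is defined by
$$M(V,V')=\Pi\big(c_2\mathcal W^\top\mathcal WV+c_1L^\top(LV-V'U),\ c_4V'+c_1V'UU^\top\big).$$
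For $z=(V,V')$ in the complexification of $\mathcal V$, we have $z^*Mz=e-c_1\langle LV,V'U\rangle$, where
$$e=c_2\|\mathcal WV\|^2+c_4\|V'\|^2+c_1\|LV\|^2+c_1\|V'U\|^2\ge c\|z\|^2.$$
Thus $|z^*Mz-e|\le e/2$. So $M$ satisfies the hypotheses of Lemma 2 with uniform constants, and $M^{-1}$ is uniformly bounded.

*(iii) Descent.* Split $[0,\tau]$ into consecutive intervals of lengths $\alpha_t$. Define a continuous curve $\gamma$ in $\mathcal A$ by $\gamma(0)=y_n$ and $\gamma'=-M^{-1}v^t$ on the interval with index $t$. By (15), $\gamma=\bar x^t+O(\tau^2)$ on that interval, and $\gamma(\tau)=y_{n+1}+O(\tau^2)$.

Inequality (14) now gives
$$F(\gamma(s))-F(\gamma(r))+\langle M\gamma'(s),\gamma(s)-\gamma(r)\rangle\le C\tau^2$$
for almost every $s$ and all $r$ in $[0,\tau]$. Apply Lemma 2 with $\xi(s)=(\gamma(\tau s)-y_n)/\tau$, $\psi(s)=F(\gamma(\tau s))/\tau$ and $\delta=\tau$. Multiplying its conclusion by $\tau$ and replacing $\gamma(\tau)$ by $y_{n+1}$ proves (12).

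*(iv) Stationarity.* Let $\bar v=\tau^{-1}\sum_t\alpha_tv^t$, summed over the window. By (15), $\|\bar v\|\le C(w_n+\tau)$. Averaging (14) gives
$$F(y)\ge F_n+\langle\bar v,y-y_n\rangle-C_3\|y-y_n\|^2-C\tau\qquad(y\in\mathcal A).$$
Let $\hat y_n$ minimize $F(y)-\langle\bar v,y-y_n\rangle+(C_3+1)\|y-y_n\|^2$ over $\mathcal A$. Comparison with $y_n$ gives $\|\hat y_n-y_n\|^2\le C\tau$. Optimality gives $\bar v-2(C_3+1)(\hat y_n-y_n)\in\partial F(\hat y_n)$. This proves (13). ∎

## Appendix C: Proof of Theorem 1

We first record a consequence of Lemma 3. Let $[F',F'']$, with $F'<F''$, contain no critical value. If Lemma 3 applies and $\tau_n$ is small enough, then
$$F_n\le F''\ \Longrightarrow\ F_{n+1}\le F''.\tag{16}$$
For $F_n<F'$ this is immediate from (12). For $F_n\in[F',F'']$, note that $\operatorname{dist}(0,\partial F)$ is bounded away from zero near the compact set $\mathcal A\cap F^{-1}([F',F''])$. Then (13) gives $w_n\ge c$, and (12) gives $F_{n+1}\le F_n$.

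**Step 1: Claim 1.** Choose $B$ so that $\{y\in\mathcal A:F(y)\le F(x^0)+1\}$ lies in the ball of radius $B-1$ about the origin. Take the constants of Lemma 1 for this $B$. Choose $[F',F'']\subset(F(x^0),F(x^0)+\varepsilon)$ without critical values. Every window has length at most $2\sqrt{\alpha_0}$, which we make small by increasing $\bar\beta$.

We show by induction that $F_n\le F''$ and that $\|x^t\|\le B$ for $t\le t_n$. This holds for $n=0$. Given it for $n$, we have $\|y_n\|\le B-1$. Applying Lemma 1 successively to the indices $t$ of window $n$ gives
$$\|x^{t+1}-y_n\|\le C\sqrt{\alpha_0}\le1.$$
So these iterates stay in the ball of radius $B$, and they satisfy
$$F(x^{t+1})\le F''+C\sqrt{\alpha_0}\le F(x^0)+\varepsilon.$$
If the window is complete, (16) continues the induction. Otherwise all indices have been covered. Lemma 1 therefore holds for every $t$, which proves claim 1.

**Step 2: Claim 2.** All windows are now complete, $\tau_n\to0$, and $\sum_n\tau_n=\infty$. If $\liminf F_n<\limsup F_n$, an interval without critical values strictly between the two contradicts (16). Hence $F_n\to F_*$ for some $F_*$. Since $\|x^t-y_n\|=O(\tau_n)$ on window $n$, we also have $F(x^t)\to F_*$, and $x^t$ and $y_n$ have the same accumulation points.

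Suppose that an accumulation point $y$ is not critical. By (13), there are $r,c>0$ such that $w_n\ge c$ whenever $n$ is large and $\|y_n-y\|\le2r$. For such $n$, (12) gives
$$F_n-F_{n+1}\ge c'\|y_{n+1}-y_n\|\ge c'c\tau_n$$
with some $c'>0$. After any late visit to the ball of radius $r$ about $y$, the sequence must therefore leave the ball of radius $2r$, because $\sum\tau_n=\infty$. In doing so it lowers $F_n$ by at least $c'r$. This contradicts the convergence of $F_n$. Since $R^t\to0$, claim 2 follows.

**Step 3: Claim 3.** Here $\alpha_t\le Ct^{-a}$, and $a\le1$ because $\sum\alpha_t=\infty$. The windows starting in $[j,2j)$ have total length at most $Cj^{1-a}$, since all but the last lie in that range. Summing over dyadic ranges gives
$$\sum_{k\ge n}\tau_kt_k^{-s}\le Ct_n^{1-a-s}\qquad(s>1-a,\ n\ge1).\tag{17}$$

Put $b=7a/6-1$. The condition $a>12/13$ says that $b>1-a$, and $a\le1$ gives $b\le a/6$. Fix $\theta$ in (10) so close to one that $b\theta>1-a$. With $C$ from (12), define
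$$e_n=2C\sum_{k\ge n}\tau_k^{4/3},\qquad r_n=F_n-F_*+e_n.$$
Since $\tau_k^{1/3}=O(t_k^{-a/6})$, (17) gives $e_n=O(t_n^{-b})$. By (12), $r_n$ decreases strictly to zero, and
$$r_n-r_{n+1}\ge c\tau_nw_n^2.\tag{18}$$

Apply (10) at $\hat y_n$, using (13) and $\sqrt{\tau_n}=O(t_n^{-b})$. For large $n$ this gives
$$r_n^\theta\le C(w_n+t_n^{-b\theta}).\tag{19}$$
By concavity of $r\mapsto r^{1-\theta}$,
$$r_n^{1-\theta}-r_{n+1}^{1-\theta}\ge\frac{c\tau_nw_n^2}{w_n+t_n^{-b\theta}}\ge c\tau_n(w_n-t_n^{-b\theta}).$$
Summing and using (17), we obtain
$$\sum_{k\ge n}\|y_{k+1}-y_k\|\le C\big(r_n^{1-\theta}+t_n^{1-a-b\theta}\big).\tag{20}$$
Thus $y_n$ converges, and so do $x^t$ and $\Theta^t$. The limit is a KKT point by Step 2.

*Rate.* Let $\beta_t\asymp t^a$ with $a<1$. For large $j$, the windows starting in $[j,2j)$ have total length at least $cj^{1-a}$. By (18), one of them has $w_n^2\le Cj^{a-1}$. Then (19) and monotonicity show that $r_n$ is bounded by a negative power of $t_n$, up to a constant. Also $t\le2t_n$ on window $n$ for large $n$. The rate follows from (20) and $\tau_n=O(t_n^{-a/2})$.

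*Multipliers.* Consider averages over $t<j$ with weights $\alpha_t$. For a bounded sequence $u^t$, the average of $\beta_t\Delta u^t$ is $(u^j-u^0)/\sum_{t<j}\alpha_t$, which tends to zero. If $\beta_t\Delta u^t$ is itself bounded, the average still tends to zero after multiplication by convergent coefficients.

This applies to every increment term in (4), and in (7) multiplied by $\beta_t$. Moreover, the distances of $P^t,S^t,T^t$ to the convex sets $\partial g(E_*),\partial\|Z_*\|_1,\partial\varphi(Q_*)$ tend to zero, so the same holds for their averages. Averaging (4), (5) and $\beta_t$ times (7) therefore gives (2) for every accumulation point of $\bar\Lambda^j$.

**Step 4: Claims 4 and 5.** Claim 4 follows by summing the bound in claim 1.

For claim 5, all windows are complete, and $\beta_\infty^{-1/2}\le\tau_n\le3\beta_\infty^{-1/2}$ for large $n$. Since $F_n\ge0$, (12) forces $w_n^2\le C\tau_n^{1/3}$ for infinitely many $n$. For these $n$, (13) shows that $y=\hat y_n$ has the stated properties. ∎

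**The last run in Remark 2.** In this run, $x^t$ is bounded by coercivity, $\Lambda^t$ is bounded by the restart test, and $\rho_t\le2$. Equations (6) and (9) then give the bounds of Lemma 1 directly, with constants depending on the run. Appendix B and Steps 2 and 3 use only these bounds, for large $n$, so they apply.

## Appendix D: Proof of Proposition 2

We reduce from MAX-CUT on cubic graphs, which is NP-hard [24]. Let $H$ be a cubic graph on $\{1,\dots,n\}$, and put $N=n+2$.

Give $X$ one column for each pair $i<j\le n$. This column has entry $s$ in row $i$, entry $-s$ in row $j$, and zeros elsewhere. Here $s=n$ if $ij$ is an edge of $H$, and $s=1$ otherwise. Then $X_{n+1}=X_{n+2}=0$ and $\sum_iX_i=0$. For distinct $i,j\le n$,
$$\|X_i\|^2=r^2:=3n^2+n-4,\qquad1\le-\langle X_i,X_j\rangle\le r^2.$$
For $J\subseteq\{1,\dots,n\}$,
$$\Big\|\sum_{i\in J}X_i\Big\|^2=(n^2-1)\operatorname{cut}_H(J)+|J|(n-|J|).$$
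The last term is less than $n^2-1$. Hence the integer
$$\Omega=nr^2+2\max_J\Big\|\sum_{i\in J}X_i\Big\|^2$$
determines the maximum cut.

Take the denoising graph to be an $N$-cycle, with $\nu=0$ and $\lambda_1=1/(4n)$. Put $\sigma=2\lambda_1/r$ and $\delta=\sigma/(2\lambda_2)$, so that $\sigma r^2\le1$. Let $\lambda_2$ be a sufficiently large fixed power of $n$. We claim that
$$0\le\min_{\mathcal A}F-\Big(N+\sigma nr^2-\frac{\sigma\delta}2\Omega\Big)\le\frac{\sigma\delta^2}2n(n+1)^2r^2.\tag{21}$$
The right side is at most $\sigma\delta/10$. So an approximation of $\min_{\mathcal A}F$ within $\sigma\delta/10$ determines $\Omega$, and it remains to prove (21).

*Upper bound.* Let $J$ attain the maximum. Set $U_i=(1-\delta)X_i$ for $i\le n$, and
$$U_{n+1}=-U_{n+2}=\delta\sum_{i\in J}X_i.$$
Let row $i\le n$ of $Y$ put weight one on node $n+1$ if $i\in J$, and on node $n+2$ otherwise. Since $\sum_{i\le n}U_i=0$ and $n\delta\le1-\delta$, both $U_{n+1}$ and $U_{n+2}$ are convex combinations of $U_1,\dots,U_n$. Use these weights as the last two rows of $Y$.

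Then $\|Y\|_1=N$ and $q(U)=\sigma\delta\Omega/2$. The last two rows of $(I-Y)U$ vanish. Row $i\le n$ is $X_i-e_i$, where $\|e_i\|\le\delta(n+1)r$ and $\sum_i\langle X_i,e_i\rangle=\delta\Omega$. The upper bound follows from
$$\|X_i-e_i\|\le r-\frac{\langle X_i,e_i\rangle}r+\frac{\|e_i\|^2}{2r}.$$

*Lower bound.* Let $(U,Y)$ be a minimizer and $L=I-Y$. Using $g(LU)\ge\sigma\langle X,LU\rangle$ and minimizing the resulting quadratic in $U$ gives
$$F(U,Y)\ge\|Y\|_1+\sigma\langle X,LX\rangle-\frac{\sigma\delta}2\|L^\top X\|^2.$$
Let $\chi$ be the total absolute value of those entries in the first $n$ rows of $Y$ that are negative or lie in the first $n$ columns. The $\ell_1$ norm of a row is one plus twice its negative mass. Since $\sigma r^2\le1$, it follows that
$$\|Y\|_1+\sigma\langle X,LX\rangle\ge N+\sigma nr^2+\sigma\chi.$$

The first $n$ rows of $Y$ can be changed, by at most $2\chi$ in total $\ell_1$ norm, into probability vectors supported on $\{n+1,n+2\}$. Call the result $Y'$. A convex function of such rows is maximized when each row is a coordinate vector, so $\|(I-Y')^\top X\|^2\le\Omega$. Hence $\|L^\top X\|\le\sqrt\Omega+2r\chi$.

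The upper bound gives $\chi\le\|Y\|_1\le2N$. Therefore
$$F(U,Y)\ge N+\sigma nr^2-\frac{\sigma\delta}2\Omega+\sigma\chi\Big(1-\delta\big(2r\sqrt\Omega+4Nr^2\big)\Big).$$
Both $r$ and $\Omega$ are polynomially bounded in $n$, so the last term is nonnegative by the choice of $\lambda_2$. This proves (21). ∎
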